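# The First Heuristics of Crowdsourced Entity Resolution Are Within Factors π/2 and 2 of Optimal for Attribute-Based Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced entity resolution partitions $n$ records into $k$ entities by asking whether pairs of records match. Two heuristics, edge ordering and node ordering, do well in practice, although their general approximation guarantees are only $O(n)$ and $O(k)$. Earlier explanations treat the similarity values as independent noise. We study similarities that are computed from the attributes of randomly drawn records, and we allow the entities to overlap arbitrarily.

For every finite mixture of densities on $\mathbb R^d$ we determine the optimal number of queries to first order. Node ordering is asymptotically within a factor $\pi/2$ of this optimum, and the constant is sharp. Edge ordering is within a factor $2$, and it never beats node ordering to first order. A small change to node ordering brings the factor arbitrarily close to $1$, with no knowledge of the model. Under a smoothness condition the same guarantees hold for finite $n$ in any doubling metric, uniformly over the number, positions and relative sizes of the entities. For Gaussian noise in fixed dimension, polylogarithmically many records per entity suffice.

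## 1 Introduction

Entity resolution (ER) is the problem of grouping the records of a database by the real object that they describe (Fellegi and Sunter 1969). In its crowdsourced form, a machine computes a similarity for each pair of records, and people answer queries of the form "do $u$ and $v$ match?". Some answers imply others by transitivity. The aim is to settle every pair with as few queries as possible.

Two strategies started the subject. *Edge ordering* (Wang et al. 2013) goes through the pairs from most to least similar and asks each one whose answer is not yet implied. *Node ordering* (Vesdapunt, Bellare, and Dalvi 2014) inserts the records one at a time and tries the existing clusters from most to least similar. Edge ordering was first claimed to be optimal. Vesdapunt et al. showed that it can lose a factor of order $n$, that node ordering loses at most $O(k)$, and that the optimization problem is NP-hard (see also Wang et al. 2014).

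Mazumdar and Saha (2017a) asked why the two heuristics nevertheless perform alike on typical data, and far better than these bounds. They bounded the query counts of both when the similarities are independent given the clustering. Firmani, Saha, and Srivastava (2016) studied a related edge noise model. For independent similarities, Mazumdar and Saha (2017b) noted that the heuristics can be far from optimal, and gave a different algorithm that is minimax optimal up to a logarithmic factor. That model therefore leaves the success of the heuristics only partly explained.

Real similarities are functions of the attributes of the two records, so they are strongly dependent. We show that this dependence gives the heuristics small universal approximation factors.

**Motivating example.** Suppose that records resembling "J. Smith, Boston" belong to three people, in proportions $0.6$, $0.3$ and $0.1$. A strategy that knows these numbers tries the three in that order and spends $1.5$ queries per record. Node ordering does not know them. However, the nearest records that it has already resolved are a sample from the same proportions, and it tries the three people in their order of first appearance in that sample. This is exactly the stationary law of a move-to-front list, and it costs about $1.72$ queries. Our results imply that no strategy beats $1.5$ in the limit, and that edge ordering spends between $1.72$ and $2$.

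**Contributions.** We compare with the best adaptive algorithm that knows the distribution and sees all attributes.

1. We prove that this algorithm must pay the posterior guesswork of every record, even though it may compare unresolved records with each other (Theorem 1).
2. For arbitrary densities on $\mathbb R^d$, this bound is asymptotically exact. Node ordering is within $\pi/2$ of it and edge ordering is within $2$. A variant of node ordering with an integer parameter $r$ is within $1+O(r^{-1/2})$ (Theorem 2).
3. For smooth noise the same factors hold at finite $n$, with up to $n/\mathrm{polylog}(n)$ entities in the Gaussian case (Theorem 3).
4. The constant $\pi/2$ is sharp for node ordering, and edge ordering can exceed it in every dimension $d\ge2$ (Proposition 1).

Several classical ideas enter the proofs. Cover and Hart (1967) observed that the label of a nearest neighbor is nearly a sample from the posterior. Devroye (1981) proved that a majority of $2r-1$ neighbors has limiting relative excess risk $O(r^{-1/2})$. Henze and Penrose (1999) found the limiting number of two-colored edges in a minimum spanning tree. Splitting a search cost over pairs of items is standard for self-organizing lists (Rivest 1976), and the constant $\pi/2$ comes from an inequality of Chung, Hajela, and Seymour (1988).

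Random partitions without attributes were studied by Lutz et al. (2021). Geometric results on same-cluster queries, beginning with Ashtiani, Kushagra, and Ben-David (2016), typically need a margin between the clusters for exact recovery. We assume none.

## 2 System model and techniques

### 2.1 Crowdsourced entity resolution with attributes

Each record $v\in V=[n]$ has a hidden label $Y_v\in[k]$ and an attribute $X_v$ in a metric space $(\mathcal X,\rho)$. The pairs $(X_v,Y_v)$ are independent copies of $(X,Y)$. Here $\Pr(Y=i)=\alpha_i>0$, and given $Y=i$, the attribute has density $f_i$ with respect to a measure $\nu$. The clusters are $V_i=\{v:Y_v=i\}$, and the posterior is
$$p_i(x)=\frac{\alpha_if_i(x)}{\sum_j\alpha_jf_j(x)}.$$

The similarity $w_{u,v}$ is a strictly decreasing function of $\rho(X_u,X_v)$. Ties are broken by a fixed order on pairs, so that of any two pairs one is *closer*. A pair is *green* if its labels agree and *red* otherwise.

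A query returns the color of a pair. A pair is *implied* if its ends are joined by a path of queried pairs of which at most one is red. As in the work of Wang et al. and Vesdapunt et al., an algorithm stops only when every pair is queried or implied. Let $\mathrm{OPT}$ be the least expected number of queries of such an algorithm. It may be adaptive and randomized, and it is given $k$, the $\alpha_i$, the $f_i$ and all attributes.

For a probability vector $p$, with the convention $0/0=0$, put
$$G(p)=1+\sum_{i<j}\min(p_i,p_j),\qquad M(p)=1+\sum_{i<j}\frac{2p_ip_j}{p_i+p_j}.$$
If $p_1\ge p_2\ge\cdots$, then $G(p)=\sum_i i\,p_i$, which is the guesswork of $p$ (Massey 1994). The quantity $M(p)$ is the stationary search cost of a move-to-front list. Clearly $G\le M$. Chung, Hajela, and Seymour (1988) proved that every probability vector satisfies
$$M(p)\le\frac\pi2\,G(p).\tag{1}$$

Write $\bar G=\mathbb E\,G(p(X))$ and $\bar M=\mathbb E\,M(p(X))$. Then $n\bar G=n+\sum_{i<j}B_{ij}$ and $n\bar M=n+\sum_{i<j}M_{ij}$, where
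$$B_{ij}=n\int\min(\alpha_if_i,\alpha_jf_j)\,d\nu,\qquad M_{ij}=n\int\frac{2\alpha_if_i\,\alpha_jf_j}{\alpha_if_i+\alpha_jf_j}\,d\nu\le 2B_{ij}.$$
Finally, let $\beta_{ij}$ be the probability that $V_i$ and $V_j$ are both nonempty, and let $\beta=\sum_{i<j}\beta_{ij}$.

### 2.2 The algorithms

**Edge ordering.** Take the pairs from closest to farthest. Query each pair that is not implied when it is reached.

**Node ordering.** Take the records in any order that is chosen from the attributes and private coins. This includes the order proposed by Vesdapunt et al. For a new record $v$, sort the existing clusters by their member closest to $v$. Query them in turn until one matches. If none does, open a new cluster.

**$r$-node ordering.** Proceed as in node ordering, but sort the existing clusters $C$ by their $\min(r,|C|)$-th closest member. The case $r=1$ is node ordering.

We denote the expected query counts by $Q_{\rm edge}$, $Q_{\rm node}$ and $Q_r$. Each of these algorithms queries a spanning tree of every cluster and no other green pair. It therefore makes between $n-k$ and $n$ green queries.

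### 2.3 Reduction to two entities

Fix $i<j$. Let $S=V_i\cup V_j$, and let $N_{ij}$ be the number of queries between $V_i$ and $V_j$. Let $\mathcal F$ consist of the attributes, the coins, the set $S$ and the labels outside $S$. Given $\mathcal F$, the labels in $S$ are independent, and $Y_v=i$ with probability $\eta_v=\eta(X_v)$, where $\eta=p_i/(p_i+p_j)$.

Put $q_v=\min(\eta_v,1-\eta_v)$. Since $\Pr(v\in S\mid X_v)=p_i(X_v)+p_j(X_v)$,
$$\mathbb E\sum_{v\in S}q_v=B_{ij},\qquad \mathbb E\sum_{v\in S}2\eta_v(1-\eta_v)=M_{ij}.\tag{2}$$

Given $\mathcal F$, a pair $uv$ in $S$ is red with probability
$$b(uv)=\eta_u(1-\eta_v)+\eta_v(1-\eta_u).$$
Fix $\gamma\in(0,1]$. Call $uv$ *flat* if each of these two summands is at most $e^\gamma$ times the other, and *steep* otherwise. On a flat pair, the attributes say little about which end has which label.

**Lemma 1.** *Let $u,v\in S$.*

*(a) We have $q_v\le b(uv)\le 2q_v+|\eta_u-\eta_v|$.*

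*(b) If $uv$ is flat, then $\eta_u\le e^\gamma\eta_v$ and $1-\eta_u\le e^\gamma(1-\eta_v)$.*

*(c) If $uv$ is steep, then $b(uv)\le|\eta_u-\eta_v|/\tanh(\gamma/2)$.*

*Proof.* For (a), $b(uv)$ is a convex combination of $\eta_v$ and $1-\eta_v$, and it equals $2\eta_v(1-\eta_v)+(\eta_u-\eta_v)(1-2\eta_v)$. For (b),
$$\eta_u=\eta_u\eta_v+\eta_u(1-\eta_v)\le\eta_u\eta_v+e^\gamma\eta_v(1-\eta_u)\le e^\gamma\eta_v,$$
and the second bound is symmetric. For (c), the two summands of $b(uv)$ differ by $|\eta_u-\eta_v|$, and one exceeds $e^\gamma$ times the other. ∎

**Lemma 2.** *Let $T$ be a spanning tree of $S$ determined by $\mathcal F$, and let $D$ be the expected number of its edges that are both steep and red. Then the expected number of red edges of $T$ lies between $e^{-\gamma}M_{ij}-\frac12-D$ and $e^\gamma M_{ij}+D$.*

*Proof.* Root $T$, let $u$ be the parent of $v$, and put $m_v=2\eta_v(1-\eta_v)$. If $uv$ is flat, Lemma 1(b) in both directions gives $e^{-\gamma}m_v\le b(uv)\le e^\gamma m_v$. If $uv$ is steep, Lemma 1(a) gives $b(uv)\ge m_v-b(uv)$. Sum over all $v$ other than the root, note that the root has $m_v\le\frac12$, and apply (2). ∎

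## 3 Information theoretic lower bound

An algorithm need not resolve records one at a time. It may compare unresolved records, and then place a whole group with one query. The next theorem shows that this gains almost nothing.

**Theorem 1.** *For every model and every $n$,*
$$\mathrm{OPT}\ \ge\ n-k+\sum_{i<j}\max\Big\{B_{ij}-\tfrac12,\ \beta_{ij}\Big\}\ \ge\ n\bar G-k^2.$$

*Proof.* We may assume that no query is repeated. At termination each cluster is connected by green queries, so there are at least $n-k$ of these. Any two nonempty clusters are joined by a query. Hence $\mathbb EN_{ij}\ge\beta_{ij}$, and the queries inside $S$ form a connected graph on $S$. It remains to prove $\mathbb EN_{ij}\ge B_{ij}-\frac12$.

Condition on $\mathcal F$. The algorithm is now deterministic, and the answer to any query with an end outside $S$ is fixed. At any time, consider the components of the graph of all queries made inside $S$, of either color. The answers determine the labeling of each component $C$ up to exchanging $i$ and $j$. The event that a given transcript occurs is an intersection of events that each involve one component. The labelings of different components are therefore independent given the transcript.

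Let $q(C)\le\frac12$ be the conditional probability of the less likely labeling of $C$, and put $\Phi=\sum_Cq(C)$. Initially $\Phi=\sum_{v\in S}q_v$, and at termination $\Phi\le\frac12$.

Only a query between two components $C,C'$ of $S$ can change $\Phi$. Let $q=q(C)\le q'=q(C')$. The two ends of the query have label $i$ independently, with probabilities $a\in\{q,1-q\}$ and $a'\in\{q',1-q'\}$. So the answer is red with probability
$$\tfrac12-\tfrac12(1-2a)(1-2a')\ \ge\ q'.$$
One answer leaves two joint labelings, of probabilities $(1-q)(1-q')$ and $qq'$. The other answer leaves two of probabilities $q'(1-q)$ and $q(1-q')$. The expected value of $q(C\cup C')$ is thus $qq'+q(1-q')=q$, so $\Phi$ drops by $q'$ in expectation.

It follows that $\Phi$ plus the number of red queries inside $S$ is a submartingale. Therefore $\mathbb E[N_{ij}\mid\mathcal F]\ge\sum_{v\in S}q_v-\frac12$, and (2) finishes the proof. ∎

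The stopping rule has only an additive effect. Suppose an algorithm makes $Q$ queries in expectation and then guesses the partition, with error probability $\xi$. We can check its output with at most $n+k^2$ queries and run node ordering if the check fails. Hence $Q\ge\mathrm{OPT}-n-k^2-\xi nk$.

## 4 Main results: approximation factors of the heuristics

Our first result assumes nothing about smoothness, tails or separation. Put
$$\bar J=\mathbb E\sum_{i<j}\frac{p_i(X)^2\,p_j(X)^2}{(p_i(X)+p_j(X))^3}.$$
This is positive unless the entities occupy essentially disjoint sets.

**Theorem 2 (Arbitrary densities).** *Fix $k$, the weights $\alpha_i$, and any Lebesgue densities $f_i$ on Euclidean $\mathbb R^d$. As $n\to\infty$ the following hold.*

*(a) $\mathrm{OPT}/n\to\bar G$, and $\limsup Q_r/n\le(1+48/\sqrt r)\,\bar G$ for every fixed $r$.*

*(b) $Q_{\rm node}/n\to\bar M\le\frac\pi2\bar G$.*

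*(c) If $d=1$, then $Q_{\rm edge}/n\to\bar M$. If $d\ge2$, then for a constant $c_d>0$ depending only on $d$,*
$$\bar M+c_d\bar J\ \le\ \liminf\frac{Q_{\rm edge}}n\ \le\ \limsup\frac{Q_{\rm edge}}n\ \le\ 2\bar G-1.$$

The proof is in Section 7.

In ER the number of entities usually grows with the database, so we also need a statement that is uniform in $k$. A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius. Let $L,R>0$ with $LR\ge1$. Call the model *$(L,R)$-regular* if each entity $i$ has a center $\theta_i$ such that

- $\Pr(\rho(X,\theta_i)>R\mid Y=i)\le n^{-3}$, and
- on the closed ball of radius $5R$ around $\theta_i$, the density $f_i$ is positive and $\ln f_i$ is $L$-Lipschitz.

The centers are unrestricted and may coincide.

**Theorem 3 (Many entities).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1]$ and $r\ge1$. Consider an $(L,R)$-regular model in a metric of doubling dimension at most $d$, where $d\ge1$, and suppose that*
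$$\min_i n\alpha_i\ \ge\ r^2\,(C\,LR/\varepsilon)^{9d}.$$
*Then*
$$\begin{aligned}
Q_{\rm node}-\beta&\le(\pi/2+\varepsilon)\,(\mathrm{OPT}-\beta),\\
Q_{\rm edge}-\beta&\le(2+\varepsilon)\,(\mathrm{OPT}-\beta),\\
Q_r-\beta&\le(1+48/\sqrt r+\varepsilon)\,(\mathrm{OPT}-\beta),\\
Q_{\rm node}-\beta&\le(1+\varepsilon)\,(Q_{\rm edge}-\beta).
\end{aligned}$$

The proof is in Section 8. The inequalities remain true if $\beta$ is deleted. We subtract it because every algorithm pays one query per pair of nonempty clusters. For large $k$ this common cost could dominate and make the ratios trivially close to $1$.

### 4.1 Illustration: power laws, Gaussian noise and high dimension

**Proposition 1 (Sharpness).** *In every dimension, the supremum of $\lim Q_{\rm node}/\mathrm{OPT}$ over the models of Theorem 2 is exactly $\pi/2$. For $d\ge2$, the supremum of $\liminf Q_{\rm edge}/\mathrm{OPT}$ is strictly larger than $\pi/2$.*

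*Proof.* We use the distribution that Gonnet, Munro, and Suwanda (1981) used for lists. Take all $f_i$ equal and $\alpha_i=i^{-2}/\zeta$, where $\zeta=\sum_{i\le k}i^{-2}$. Then $p_i(x)=\alpha_i$. As $k\to\infty$ we have $\zeta\bar G\sim\ln k$. Riemann sums in $t=i/j$ give
$$\zeta(\bar M-1)=\sum_{i<j}\frac2{i^2+j^2}\sim\ln k\int_0^1\frac{2\,dt}{1+t^2}=\frac\pi2\ln k,$$
$$\zeta\bar J=\sum_{i<j}\frac{i^2j^2}{(i^2+j^2)^3}\sim\ln k\int_0^1\frac{t^2\,dt}{(1+t^2)^3}=\frac\pi{32}\ln k.$$
Now apply Theorem 2. ∎

**Proposition 2 (Gaussian noise).** *Let the $f_i$ be Gaussian on $\mathbb R^d$, with arbitrary means and with all covariance eigenvalues in $[\sigma^2,\chi\sigma^2]$. For an absolute constant $C'$, the conclusions of Theorem 3 hold whenever*
$$\min_in\alpha_i\ge r^2\big(C'\chi(d+\ln n)/\varepsilon\big)^{27d}.$$

*Proof.* Take the means as centers. By Gaussian concentration we may take $R=\sigma\sqrt\chi\,(\sqrt d+\sqrt{6\ln n})$. Bounding the gradient of $\ln f_i$ gives $L=5R/\sigma^2$. The doubling dimension of $\mathbb R^d$ is at most $3d$. ∎

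We have not optimized the exponents, but some exponential dependence on $d$ is needed in Theorem 3.

**Proposition 3 (Dimension).** *Fix $k\ge3$. For all large $n$ there is a $(2\ln k,1)$-regular model of doubling dimension at most $d$, with $\min_in\alpha_i\ge2^{d/5}$, in which both heuristics make at least $\frac k6\,\mathrm{OPT}$ queries in expectation. Here the node order may be any function of the similarities.*

*Proof.* Give $[k]\times[n^4]$ the discrete metric and counting measure, and put $d=\log_2(kn^4)$. Let $\alpha_i=1/k$ and $X=(Z,U)$. The coordinate $U$ is uniform and independent of $(Y,Z)$. The coordinate $Z$ equals $Y$ with probability $1-1/k$, and is otherwise uniform on the other labels.

With probability $1-o(1)$ all the $U_v$ are distinct. This event is independent of the labels, and on it all similarities are equal. Each heuristic then queries all red edges of a spanning tree that depends only on $S$ (see Sections 5 and 6). Given $S$, each edge of this tree is red with probability $\frac12$. Summing over $i<j$ and adding the green queries gives at least $(1-o(1))\,n(k+1)/2$.

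A better algorithm first compares $v$ with the latest earlier record that has the same $Z$. This fails with probability at most $2/k$, after which $k$ further queries suffice. So $\mathrm{OPT}\le3n+k^2$. ∎

## 5 Analysis of the edge ordering algorithm

This section and the next use no geometry. Fix $i<j$. The *relative neighborhood graph* of $S$ (Toussaint 1980) consists of the pairs $uv$ for which no $x\in S$ has both $ux$ and $vx$ closer than $uv$.

**Lemma 3.** *Let $e=uv$ be a pair.*

*(a) If $u,v\in V_i$, then $e$ is queried exactly when no path of closer pairs inside $V_i$ joins $u$ to $v$.*

*(b) If $u\in V_i$ and $v\in V_j$, then $e$ is queried exactly when no path of closer pairs from $u$ to $v$ has labels of the form $i,\dots,i,j,\dots,j$.*

*In particular, every red edge of the minimum spanning tree of $S$ is queried. Every red query inside $S$ belongs to the relative neighborhood graph of $S$.*

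*Proof.* When $e$ is reached, every closer pair is queried or implied. An implied green pair can be replaced by a path of green queries, and an implied red pair by a path with exactly one red query. So $e$ is implied exactly when its ends are joined by a path of closer pairs with at most one red pair. This is (a) and (b).

The ends of a minimum spanning tree edge are joined by no path of closer pairs in $S$. A path $u,x,v$ with $x\in S$ always has the form in (b). These two facts give the last assertions. ∎

For edge ordering, let $D_{ij}$ be the expected number of steep pairs queried between $V_i$ and $V_j$.

**Lemma 4.** *Edge ordering satisfies*
$$e^{-\gamma}M_{ij}-\tfrac12-D_{ij}\ \le\ \mathbb EN_{ij}\ \le\ 2e^{3\sqrt\gamma}B_{ij}+D_{ij}.$$
*The lower bound already holds for the red edges of the minimum spanning tree of $S$.*

*Proof.* The lower bound follows from Lemmas 2 and 3. For the upper bound we compare the chance that a pair is a red query with the chance that it is a green query. The green queries are easy to count, because they form spanning trees $T_i$ of $V_i$ and $T_j$ of $V_j$.

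Condition on $\mathcal F$. For $e=uv$ in $S$, let $A_i(e)$ be the event that no path of closer pairs joins $u$ to $v$ with all its interior vertices in $V_i$. Define $A_j(e)$ in the same way. These events are independent of $(Y_u,Y_v)$. By Lemma 3(b), a red query at $e$ requires both of them. Hence the probability $\phi(e)$ that $e$ is a red query satisfies
$$\phi(e)\le b(e)\min\{\Pr A_i(e),\ \Pr A_j(e)\}.$$
By Lemma 3(a),
$$\Pr(e\in T_i)=\eta_u\eta_v\Pr A_i(e),\qquad\Pr(e\in T_j)=(1-\eta_u)(1-\eta_v)\Pr A_j(e).$$

Let $e$ be flat with $b(e)>0$. Then $\eta_u,\eta_v\in(0,1)$, and the log-odds $\ell_x=\ln\frac{\eta_x}{1-\eta_x}$ satisfy $|\ell_u-\ell_v|\le\gamma$. The last two displays give
$$\phi(e)\le(e^{-\ell_u}+e^{-\ell_v})\Pr(e\in T_i),\qquad\phi(e)\le(e^{\ell_u}+e^{\ell_v})\Pr(e\in T_j).\tag{3}$$

We charge $e$ to the tree of the label that is locally more likely. For a threshold $t$, define
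$$h_i(x)=(1+e^\gamma)\,e^{-\ell_x}\,\mathbf 1\{\ell_x\ge t-\gamma/2\},\qquad h_j(x)=(1+e^\gamma)\,e^{\ell_x}\,\mathbf 1\{\ell_x\le t+\gamma/2\},$$
and set both to $0$ if $\eta_x\in\{0,1\}$. If $(\ell_u+\ell_v)/2\ge t$, then (3) gives
$$\phi(e)\le\min\{h_i(u),h_i(v)\}\Pr(e\in T_i).$$
Otherwise the same bound holds with $j$ in place of $i$.

Root $T_i$ and assign each edge to its child end. This shows that $\sum_{uv\in T_i}\min\{h_i(u),h_i(v)\}\le\sum_{x\in V_i}h_i(x)$, and likewise for $T_j$. Taking expectations,
$$\sum_{e\text{ flat}}\phi(e)\le(1+e^\gamma)\sum_{x\in S:\ 0<\eta_x<1}\Big[(1-\eta_x)\mathbf 1\{\ell_x\ge t-\tfrac\gamma2\}+\eta_x\mathbf 1\{\ell_x\le t+\tfrac\gamma2\}\Big].$$

Now average over $t$ uniform in $[-\sqrt\gamma,\sqrt\gamma]$. If $|\ell_x|>\sqrt\gamma+\gamma/2$, the bracket equals $q_x$. Otherwise both $\eta_x$ and $1-\eta_x$ are at most $e^{\sqrt\gamma+\gamma/2}q_x$, and the sum of the two indicators has mean at most $1+\sqrt\gamma/2$. Since $\gamma\le\sqrt\gamma$,
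$$(1+e^\gamma)\,e^{\sqrt\gamma+\gamma/2}\,(1+\sqrt\gamma/2)\le2e^{3\sqrt\gamma}.$$
So the flat pairs contribute at most $2e^{3\sqrt\gamma}\sum_{x\in S}q_x$. Apply (2) and add the steep pairs. ∎

## 6 Analysis of the node ordering algorithms

Fix $i<j$ and consider $r$-node ordering. The *predecessors* of $v\in S$ are the records of $S$ inserted before $v$. Let $\mathcal N(v)$ consist of the $2r-1$ predecessors closest to $v$, or of all of them if there are fewer. These sets are determined by $\mathcal F$.

Say that $v$ *errs* if it is queried against the one of the two clusters $i,j$ that is not its own. Then $N_{ij}$ is the number of records that err. Call $v$ *steep* if $uv$ is steep for some $u\in\mathcal N(v)$. For these algorithms, let $D_{ij}$ be the expected number of steep records that err.

**Lemma 5.** *Node ordering satisfies $e^{-\gamma}M_{ij}-\frac12-D_{ij}\le\mathbb EN_{ij}\le e^\gamma M_{ij}+D_{ij}$.*

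*Proof.* When $r=1$, a record errs exactly when its closest predecessor has the other label. Joining each record to its closest predecessor gives a spanning tree of $S$, and $N_{ij}$ counts its red edges. Apply Lemma 2. ∎

**Lemma 6.** *The $r$-node ordering algorithm satisfies*
$$\mathbb EN_{ij}\le(1+24\gamma+48/\sqrt r)\,B_{ij}+14r^2+D_{ij}.$$

*Proof.* Condition on $\mathcal F$. We count the records $v$ that err and are not steep, in three cases.

*Case 1: $v$ has fewer than $r$ predecessors with its own label.* There are at most $2r$ such records.

*Case 2: $v$ has at least $r$ predecessors of each label.* Then $v$ errs exactly when the majority label of $\mathcal N(v)$ differs from $Y_v$. We bound the probability of this disagreement for any non-steep $v$ with $|\mathcal N(v)|=2r-1$.

Put $q=q_v$ and $t=1-2q$. Let $Z$ be the fraction of $\mathcal N(v)$ that carries the label less likely for $v$. The probability of disagreement is $q+t\Pr(Z>\frac12)$. By Lemma 1(b),
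$$\mathbb EZ\le e^\gamma q\le\min(3q,\ q+\gamma),\qquad\operatorname{Var}Z\le3q/r.$$
If $t\le\max(4\gamma,r^{-1/2})$, Markov's inequality gives $t\Pr(Z>\frac12)\le6q\max(4\gamma,r^{-1/2})$. Otherwise $\frac12-\mathbb EZ\ge t/2-\gamma\ge t/4$, and Chebyshev's inequality gives $t\Pr(Z>\frac12)\le48q/(rt)\le48q/\sqrt r$. In both situations the probability is at most $(1+24\gamma+48/\sqrt r)\,q_v$.

*Case 3: $v$ has at least $r$ predecessors with its own label, and fewer than $r$ with the other.* Suppose the other label is $j$. If $v$ errs, some $u\in\mathcal N(v)$ has label $j$, and at most $r-2$ other predecessors do. The second event is independent of $Y_u$, and it implies that at most $r-1$ predecessors have label $j$. By Lemma 1(b) and a union bound over $u$, the probability is at most
$$6r\,(1-\eta_v)\Pr(\text{at most }r-1\text{ predecessors of }v\text{ have label }j).$$
This is $6r$ times the probability that $v$ is among the first $r$ records of $V_j$. The sum over $v$ is at most $6r^2$. The same holds when the other label is $i$.

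Adding the three cases and using (2) proves the lemma. ∎

## 7 Arbitrary densities: proof of Theorem 2

Fix $\gamma$, $r$ and $i<j$. Given $S$, its attributes are independent with density $f=(\alpha_if_i+\alpha_jf_j)/(\alpha_i+\alpha_j)$. Also $|S|/n\to\alpha_i+\alpha_j$ in probability. We first show that $D_{ij}=o(n)$ for each algorithm, using Lemma 7 of the Appendix.

For edge ordering, Lemmas 3 and 1(c) give
$$D_{ij}\le\frac1{\tanh(\gamma/2)}\ \mathbb E\sum_{uv}|\eta_u-\eta_v|,$$
where the sum runs over the relative neighborhood graph of $S$. This is $o(n)$ by Lemma 7(b).

For $r$-node ordering, put $\Delta_v=\max_{u\in\mathcal N(v)}|\eta_u-\eta_v|$. A record $v$ errs only if some member of $\mathcal N(v)$ has the other label. By Lemma 1(a), this has conditional probability at most $2r(2q_v+\Delta_v)$. If $v$ is steep, Lemma 1(a) and (c) give $q_v\le\Delta_v/\tanh(\gamma/2)$. So $D_{ij}$ is at most a constant times $\mathbb E\sum_v\Delta_v$, which is $o(n)$ by Lemma 7(a).

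Now sum Lemmas 4, 5 and 6 over $i<j$ and add the $n-O(1)$ green queries. Let $n\to\infty$, and then let $\gamma\to0$. With (1), this proves (b), the bound on $Q_r$ in (a), and the upper bound in (c).

Since $\mathrm{OPT}\le Q_r$ for every $r$, we get $\limsup\mathrm{OPT}/n\le\bar G$. Theorem 1 gives the matching lower bound, which completes (a).

If $d=1$, the relative neighborhood graph and the minimum spanning tree are both the path through consecutive points. By Lemma 3, $N_{ij}$ counts the red edges of this path, and Lemma 2 gives $Q_{\rm edge}/n\to\bar M$.

If $d\ge2$, the red edges of the minimum spanning trees and the green queries contribute at least $n\bar M-o(n)$, by Lemma 4. By Lemma 8 of the Appendix, the other red queries contribute at least
$$c_d\,n\sum_{i<j}(\alpha_i+\alpha_j)\int\eta^2(1-\eta)^2f\,dx-o(n)=c_d\,n\bar J-o(n),$$
where $\eta$ and $f$ are those of the pair $i,j$. This completes (c). ∎

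## 8 Many entities: proof of Theorem 3

Put $\gamma=(\varepsilon/100)^2$, $\delta=\gamma/(2L)\le R/2$, $\kappa=(128LR/\gamma)^d$ and $s=\min_in\alpha_i$. Call a pair $i<j$ *near* if $\rho(\theta_i,\theta_j)\le4R$, and *far* otherwise. Let $P$ be the number of near pairs. We first prove the theorem with an additive error that depends on $P$. We then show that a large $P$ forces a large optimum.

**Cells.** Take a maximal set of points with pairwise distances greater than $\delta/2$. It is countable by the doubling property. Assign each point of $\mathcal X$ to the first of these points within distance $\delta/2$. This partitions $\mathcal X$ into *cells* of diameter at most $\delta$.

A ball of radius $8R$ is covered by at most $(64R/\delta)^d=\kappa$ balls of radius $\delta/4$, and each of these holds at most one chosen point. So every ball of radius $7R$ meets at most $\kappa$ cells.

**Steep queries and far pairs.** Let $\mathcal E$ be the event that every record is within $R$ of the center of its entity. It fails with probability at most $n^{-2}$. The expected number of queries made outside $\mathcal E$ is therefore at most $1$.

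Suppose that $\mathcal E$ holds. If $i,j$ is far, every pair inside $V_i$ or inside $V_j$ is closer than every pair between them. Each of our algorithms then makes exactly one query between them, provided both are nonempty.

If $i,j$ is near, all of $S$ lies within $5R$ of both centers. In particular, $S$ meets at most $\kappa$ cells. The log-odds $\ln(\alpha_if_i/\alpha_jf_j)$ is $2L$-Lipschitz on $S$, so every pair at distance at most $\delta$ is flat.

- When edge ordering has handled the pairs at distance at most $\delta$, the green queries leave at most $\kappa$ components in each of $V_i$ and $V_j$. At most one later query joins any two of these components. So at most $\kappa^2$ steep pairs are queried between $V_i$ and $V_j$.
- In $r$-node ordering, a steep record is among the first $2r-1$ records of $S$ in its cell. So there are at most $2r\kappa$ steep records.

For each algorithm we conclude that
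$$\sum_{\rm near}D_{ij}+\sum_{\rm far}(\mathbb EN_{ij}-\beta_{ij})\le2r\kappa^2P+1,\tag{4}$$
and every term on the left is nonnegative.

For a far pair, the balls of radius $R$ around the two centers are disjoint. Hence $B_{ij}\le n(\alpha_i+\alpha_j)n^{-3}$, and so
$$\sum_{\rm far}B_{ij}\le k,\qquad\sum_{\rm far}M_{ij}\le2k.\tag{5}$$

Put $\Lambda=20r^2(k+\kappa^2P)$. In Theorem 1, use $B_{ij}-\frac12$ for near pairs and $\beta_{ij}$ for far pairs. Apply Lemmas 4–6 to the near pairs. With (4), (5) and $0\le\beta_{ij}\le1$, we obtain
$$\begin{aligned}
\mathrm{OPT}-\beta&\ge n\bar G-\Lambda,\\
Q_{\rm node}-\beta&\le e^\gamma n\bar M+\Lambda,\\
e^{-\gamma}n\bar M-\Lambda\ \le\ Q_{\rm edge}-\beta&\le2e^{3\sqrt\gamma}\,n\bar G+\Lambda,\\
Q_r-\beta&\le(1+24\gamma+48/\sqrt r)\,n\bar G+\Lambda.
\end{aligned}\tag{6}$$
So far we have not used the lower bound on $s$. Thus (6) holds for arbitrary weights, including very rare entities.

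**Bounding the number of near pairs.** For each $i$, choose a cell $z(i)$ that meets the ball of radius $R$ around $\theta_i$ and satisfies $\int_{z(i)}f_i\,d\nu\ge1/(2\kappa)$. On this cell $f_i$ varies by a factor of at most $e^{L\delta}<2$. Hence $0<\nu(z(i))<\infty$, and $f_i\ge1/(4\kappa\,\nu(z(i)))$ throughout the cell. If $z(i)=z(j)$, it follows that $B_{ij}\ge s/(4\kappa)$.

Let $k_z$ be the number of entities that chose the cell $z$. Since $n\ge sk$,
$$n\bar G\ \ge\ sk+\frac s{4\kappa}\sum_z\binom{k_z}2\ \ge\ \frac s{8\kappa}\sum_zk_z^2.$$

Write $z\sim z'$ if $z=z(i)$ and $z'=z(j)$ for some $i,j$ with $\rho(\theta_i,\theta_j)\le4R$. This relation is symmetric. If $z\sim z'$, then $z'$ meets the ball of radius $7R$ around the chosen point of $z$. So each cell is related to at most $\kappa$ cells. Summing over ordered pairs,
$$2P\le\sum_{z\sim z'}k_zk_{z'}\le\sum_{z\sim z'}\frac{k_z^2+k_{z'}^2}2\le\kappa\sum_zk_z^2\le\frac{8\kappa^2}s\,n\bar G.$$

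Also $k\le n\bar G/s$. Therefore $\Lambda\le100\,r^2\kappa^4\,n\bar G/s$. For a sufficiently large absolute constant $C$, the hypothesis gives $s\ge10^5r^2\kappa^4/\varepsilon$, so that
$$\Lambda\le\frac{\varepsilon}{1000}\,n\bar G.$$
Substituting this into (6) and using $\bar G\le\bar M\le\frac\pi2\bar G$ gives all four inequalities. ∎

## 9 Comparison with experimental observations

We ran no new experiments. On the `cora` data, Mazumdar and Saha (2017a) report $21{,}099$ queries for edge ordering and $23{,}243$ for node ordering. Of these, $\binom{191}2=18{,}145$ are forced by the number of clusters alone. This is the cost that Theorem 3 subtracts.

Our results give one explanation of why the two heuristics stay close to each other and to the optimum. They do not predict the winner on `cora`, whose many singleton clusters put it outside Theorem 3. They also give no ratio for independent similarities, where a high similarity need not mean that two records have similar posteriors. The exact worst-case factor of edge ordering remains open. For $d\ge2$ we have shown that it lies in $(\pi/2,\,2]$.

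## Appendix: two estimates for random points in $\mathbb R^d$

Let $S$ consist of $m$ independent points with density $f$, and let $\eta:\mathbb R^d\to[0,1]$ be measurable. A point at $x$ has label $i$ with probability $\eta(x)$ and label $j$ otherwise, independently of the rest. All distances are almost surely distinct. Almost every $x$ is a Lebesgue point of both $f$ and $\eta f$.

**Lemma 7.** *Fix $r$ and let $m\to\infty$.*

*(a) The maximum of $\sum_v\Delta_v$ over all insertion orders has expectation $o(m)$.*

*(b) The sum of $|\eta_u-\eta_v|$ over the relative neighborhood graph has expectation $o(m)$.*

*Proof.* Fix $A>0$ and put $\delta=Am^{-1/d}$. Let $\omega_v$ be the largest value of $|\eta_u-\eta_v|$ among the points $u$ within distance $\delta$ of $v$. Then
$$\mathbb E\,\omega_v\le\int f(x)\min\Big\{1,\ m\int_{\|y-x\|\le\delta}|\eta(y)-\eta(x)|\,f(y)\,dy\Big\}\,dx.$$
We have $|\eta(y)-\eta(x)|f(y)\le|(\eta f)(y)-(\eta f)(x)|+|f(y)-f(x)|$, and $m\delta^d$ is constant. So the minimum tends to $0$ at every common Lebesgue point. By dominated convergence, $\mathbb E\,\omega_v\to0$.

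(a) Tile $\mathbb R^d$ by cubes of diameter $\delta$. In any order, $\Delta_v\le\omega_v$ unless $v$ is among the first $2r-1$ points of its cube. For $a>0$, the number of occupied cubes is at most $(2a\sqrt d/\delta+2)^d$ plus the number of points outside $[-a,a]^d$. The expectation in (a), divided by $m$, therefore has limit superior at most
$$2r\Big[(2a\sqrt d/A)^d+\int_{x\notin[-a,a]^d}f(x)\,dx\Big].$$
Let $A\to\infty$ and then $a\to\infty$.

(b) We use cones, as in Stone (1977). Cover $\mathbb R^d$ by $C_d$ cones with apex $0$, nonempty interior and angular diameter less than $60^\circ$. Translate them to $v$. If $u$ and $x$ lie in the same cone and $vx$ is closer than $vu$, then $ux$ is also closer than $vu$, by the law of cosines. So every graph neighbor of $v$ is the point closest to $v$ in some cone.

The edges at $v$ thus contribute at most $C_d\,\omega_v$ if every cone has another point within $\delta$ of $v$. They contribute at most $C_d$ in any case. By Lebesgue differentiation, the probability that some cone has no such point has limit superior at most $C_d\int f(x)e^{-cA^df(x)}dx$, where $c>0$ depends only on the cones. This tends to $0$ as $A\to\infty$. ∎

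**Lemma 8.** *Let $d\ge2$. There is $c_d>0$ such that the expected number of red queries of edge ordering outside the minimum spanning tree of $S$ is at least $c_d\,m\int\eta^2(1-\eta)^2f\,dx-o(m)$.*

*Proof.* Let $v$ be at a common Lebesgue point $x$ with $f(x)>0$, and put $\lambda=(mf(x))^{-1/d}$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Call $v$ a *corner* if the following hold:

- $v$ has label $i$, and exactly three other points lie within $3\lambda$ of $x$;
- these points lie within $\lambda/100$ of $x+\lambda\mathbf e_1$, $x+\lambda(\mathbf e_1+\mathbf e_2)$ and $x+\lambda\mathbf e_2$, and have labels $j$, $i$ and $j$ respectively.

Let $\tau$ be the volume of the unit ball. By Lebesgue differentiation, the probability that $v$ is a corner, given $X_v=x$, tends to
$$c_d\,\eta(x)^2(1-\eta(x))^2,\qquad\text{where }c_d=(100^{-d}\tau)^3e^{-3^d\tau}.$$
By Fatou's lemma, the expected number of corners is at least the quantity in the statement.

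A corner and its three companions form a quadrilateral with sides of length at most $1.02\lambda$. Every other pair that contains one of these four points has length at least $1.39\lambda$. The only possible path of closer pairs between the ends of a side therefore consists of the other three sides. Its labels alternate, so all four sides are queried, by Lemma 3(b). They form a cycle, so one of them is outside the minimum spanning tree.

It remains to check that these queries are distinct for distinct corners. The quadrilateral is recovered from any of its vertices by repeatedly taking the two nearest neighbors. Its corner is the vertex with the smallest sum of the first two coordinates. Distinct corners therefore give disjoint quadrilaterals. ∎
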